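# Detecting a Network-only Factor below the Kesten–Stigum Threshold in Network-linked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models for network-linked data distinguish the factors shared by the network and the node variables from those belonging to only one of them. A network-only factor does not enter the variables, so it is natural to look for it in the network alone. We show that this loses information. We consider bounded expected degrees, known model parameters, and one symmetric binary network-only factor of strength $\theta$, independent of the variables and of all other latent quantities. We define a constant $\rho$ through a negative moment of a product of random matrices. When $\theta^2\rho>1$, a weighted cycle count detects the factor, and the factor can be estimated better than by chance. This threshold is sharp whenever the variables determine the shared factors and degree parameters up to a sufficiently small constant error: neither task is then possible if $\theta^2\rho<1$. In a four-block example, a single noisy variable makes an otherwise undetectable factor detectable. In a second family of examples, node variables do the same at arbitrarily small Kesten–Stigum ratios.

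## 1. Introduction

Factor analysis explains the dependence among many variables by a few latent ones (Anderson & Rubin, 1956; Bai & Li, 2012). When the observations are also nodes of a network, some factors may affect both kinds of data and others only one. Li, Xu & Zhu (2024) formalized this with network-only factors $Z_1$, shared factors $Z_2$ and variable-only factors $Z_3$. James et al. (2024) studied a related decomposition, and Lee & Xie (2026) obtained efficient estimators when all factors are shared.

The procedure of Li, Xu & Zhu determines the number of network factors from the network alone, and their theory requires growing degrees. They close by suggesting that the variables might assist inference on sparse networks. For a shared factor this is plausible, because the variables measure it. We study the least promising case, a network-only factor that is independent of the variables. Can the variables help to find it, and exactly how strong must it be?

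In a symmetric two-block model of mean degree $d$, the threshold for a factor of strength $\theta$ is the Kesten–Stigum condition $\theta^2/d=1$ (Massoulié, 2014; Mossel et al., 2015, 2018). In block models with constant expected degree, the same condition decides which factors separate from the bulk of the non-backtracking spectrum (Bordenave et al., 2018). Two kinds of improvement are known. In contextual block models, the variables are correlated with the factor being sought (Deshpande et al., 2018; Lu & Sen, 2023; Ma & Nandy, 2023; Gong et al., 2026). Closer to our problem are labelled and inhomogeneous models, in which the reliability of each edge is observed (Heimlicher et al., 2012; Lelarge et al., 2015; Guionnet et al., 2022; Stephan & Massoulié, 2022). Here the reliability of an edge depends on latent shared factors, which cannot be estimated consistently when the number of variables is fixed. The null hypothesis is therefore itself a latent variable model.

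This paper makes three contributions. First, we identify a constant $\rho$ such that detection and estimation are possible when $\theta^2\rho>1$. An edge that the shared factors fail to explain is stronger evidence about $Z_1$, and $\rho$ measures how this gain compounds along a path. Second, we prove matching impossibility results for all procedures, provided that the uncertainty left by the variables about the shared factors and degree parameters is below a constant. Third, we give models in which the factor is undetectable from the network alone but detectable with the variables, even when $\theta^2/d$ is arbitrarily small. Throughout, degrees are bounded in expectation and parameters are known.

## 2. The Model and the Testing Procedure

### 2.1. Model Setup

Node $i$ has a degree parameter $\alpha_i$, factors $z_{i,1},z_{i,2},z_{i,3}$, and observed variables

$$y_i=\mu+\Lambda z_{i,23}+e_i\in\mathbb R^p,$$

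where $z_{i,23}=(z_{i,2},z_{i,3})$. Write $\xi_i=(\alpha_i,z_{i,2})$ and $z_{i,1}=\theta^{1/2}\sigma_i$ with $\sigma_i\in\{-1,1\}$. Given all node quantities, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means

$$P_{ij}=\frac{W(\xi_i,\xi_j)+\theta\sigma_i\sigma_j}{n},\qquad W(\xi_i,\xi_j)=\alpha_i+\alpha_j+z_{i,2}^Tz_{j,2}.\tag{1}$$

This is the model of Li, Xu & Zhu with random factors, scaled to bounded degree. Theorems 1 and 2 do not use the linear form of $y_i$.

We test $H_0$, under which $\theta$ is replaced by zero in (1), against $H_1$, under which (1) holds. Let $P_0$ and $P_1$ be the corresponding laws of $(A,Y)$.

**Definition 1.** The factor is *detectable* if some sequence of tests has both error probabilities tending to zero. It is *recoverable* if some estimator $\hat\sigma\in[-1,1]^n$ satisfies $\liminf E_1|n^{-1}\hat\sigma^T\sigma|>0$.

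We call $P_1$ *contiguous* to $P_0$ if $P_0(E_n)\to0$ implies $P_1(E_n)\to0$. Contiguity excludes detection.

### 2.2. Local Posteriors and the Threshold

Let $\pi$ be the law of $\xi_i$ and $\pi_y$ its conditional law given $y_i=y$. For a measure $\nu$, write $\nu(f)=\int f\,d\nu$ and $W\nu(\xi)=\int W(\xi,\xi')\nu(d\xi')$. Put $d(\xi)=W\pi(\xi)$.

Under either hypothesis, the neighbourhood of a node converges to the following tree. The root has $\xi\sim\pi$. The children of a node with value $\xi$ form a Poisson process with intensity $W(\xi,\xi')\pi(d\xi')$, and every node carries its variables $y$. Let $\nu_v^R$ be the posterior of $\xi_v$, under the prior $\pi$, given the shape and the variables of the subtree at $v$ down to depth $R$. Then

$$\nu_v^0=\pi_{y_v},\qquad \nu_v^{R+1}(d\xi)\propto e^{-d(\xi)}\prod_{u\text{ child of }v}W\nu_u^R(\xi)\;\pi_{y_v}(d\xi).\tag{2}$$

For a probability measure $\nu$, the function $W\nu$ depends only on the mean of $\nu$. Martingale convergence and (2) therefore show that the root posterior converges in total variation to a limit $\nu^\infty$.

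For independent copies $\nu_1,\nu_2,\ldots$ of $\nu^\infty$, define

$$\Pi_N=\int\prod_{i=2}^NW(\xi_{i-1},\xi_i)\prod_{i=1}^N\nu_i(d\xi_i),\qquad b_N=E(\Pi_N^{-1}),\qquad \rho=\lim_{N\to\infty}b_N^{1/N}.\tag{3}$$

Write $x=(1,\xi)$ and $W=x^TJx'$. Then $\Pi_N$ is the first diagonal entry of $M_1JM_2\cdots JM_N$, where $M_i=\nu_i(xx^T)$.

If $B^{-1}\le W\le B$, cutting one edge gives $B^{-1}b_Nb_{N'}\le b_{N+N'}\le Bb_Nb_{N'}$. Thus the limit exists, and

$$B^{-1}\rho^N\le b_N\le B\rho^N.\tag{4}$$

Definition (3) applies to any posterior in place of $\nu^\infty$. By Jensen's inequality, a posterior based on more information gives a value of $\rho$ at least as large. By (4), convergence of every $b_N$ implies convergence of $\rho$. In particular, the values $\rho_R$ obtained from $\nu^R$ increase to $\rho$.

### 2.3. Testing Approach

Trees have the same limiting law under both hypotheses, so we use short cycles, as did Mossel et al. (2015). Each cycle is weighted by the reciprocal of its predicted frequency under $H_0$.

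**Algorithm 1.** Weighted cycle test with radius $R$ and length $\ell\ge3$.

1. For each cycle $c=(v_1,\ldots,v_\ell)$, delete its edges and compute $\nu^R_{v_1},\ldots,\nu^R_{v_\ell}$ by (2). Discard the cycle if these neighbourhoods are not disjoint trees.
2. With $\xi_{\ell+1}=\xi_1$, compute
$$\Gamma(c)=\int\prod_{i=1}^\ell W(\xi_i,\xi_{i+1})\prod_{i=1}^\ell\nu^R_{v_i}(d\xi_i),\qquad T=\sum_c\frac{\theta^\ell}{\Gamma(c)}.$$
3. Reject $H_0$ if $T>\theta^\ell/(2\ell)+\tau_\ell/2$. Here $\tau_\ell=\theta^{2\ell}E(\Gamma^{-1})/(2\ell)$, with $\Gamma$ formed from independent copies of $\nu^R$.

For fixed $R$ and $\ell$, this takes polynomial time if an integral against $\pi_y$ counts as one operation.

## 3. Theoretical Analysis

### 3.1. Detection and Recovery above the Threshold

We use the following assumptions.

I. The pairs $(\xi_i,y_i)$ are independent, with a common law that does not depend on $n$. The $\sigma_i$ are independent uniform signs, independent of these pairs.

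II. For a constant $B$, we have $\|\xi\|\le B$, $W-\theta\ge B^{-1}$ and $W+\theta\le B$ on the support of $\pi$.

III. The law of $(\xi_i,y_i)$ and the constant $\theta>0$ are known.

Assumption I makes $Y$ independent of $Z_1$, and it allows any dependence between $Z_2$ and $Z_3$. Assumption II keeps all link probabilities of order $1/n$. Assumption III is needed only for the positive results.

**Theorem 1.** *Suppose that Assumptions I–III hold and $\theta^2\rho>1$.*

*(1) The factor is detectable. More precisely, if $\theta^2\rho_R>1$, the sum of the error probabilities of Algorithm 1 has limit superior at most $24B^2\ell(\theta^2\rho_R)^{-\ell}$.*

*(2) The factor is recoverable.*

### 3.2. Impossibility below the Threshold

Let $\xi$ and $\xi'$ be conditionally independent draws from $\pi_y$. We measure the uncertainty left by the variables by

$$\varepsilon=E\|\xi-\xi'\|.$$

**Theorem 2.** *There is $\varepsilon_0>0$, depending only on $B$, such that the following hold under Assumptions I and II whenever $\varepsilon\le\varepsilon_0$.*

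*(1) If $\theta^2\rho<1$, then $P_1$ is contiguous to $P_0$, and the factor is not detectable.*

*(2) If $\theta^2\rho\le1$, then $E_1|n^{-1}\hat\sigma^T\sigma|\to0$ for every estimator $\hat\sigma\in[-1,1]^n$.*

The error $\varepsilon$ does not have to vanish, and the threshold is exact for each fixed $\varepsilon\le\varepsilon_0$. In general, revealing $\xi$ moves the threshold, so Theorem 2 cannot be proved by conditioning on it.

The proof has three steps. We first show that distant nodes carry no additional information on the limiting tree. We next show that the squared posterior correlations of the $\sigma_i$ sum to $O(n)$ in expectation. Finally, we switch the factor on in finitely many stages and prove contiguity at each stage.

### 3.3. High-dimensional Variables

Let $e_i\sim\mathcal N(0,\Psi)$ be independent of the factors, and let $\gamma$ be the smallest eigenvalue of $\Lambda^T\Psi^{-1}\Lambda$. For pervasive factors, $\gamma$ is of order $p$. Let $\rho_*$ be the largest eigenvalue of the integral operator with kernel $1/W$ on $L^2(\pi)$.

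**Corollary 1.** *Under Assumptions I–III, suppose that the errors are Gaussian as above and that $\alpha_i$ is an affine function of $z_{i,2}$.*

*(1) If $\gamma$ exceeds a constant depending on $B$, the dimension of $z_{i,2}$ and the affine function, then the factor is detectable and recoverable for $\theta^2\rho>1$, and neither for $\theta^2\rho<1$.*

*(2) If instead $p,\Lambda,\Psi$ vary with $n$ so that $\gamma\to\infty$, with the law of the factors fixed, the same holds with $\rho_*$ in place of $\rho$.*

The condition on $\alpha_i$ matches the setting of Li, Xu & Zhu. They assume that $\alpha1^T+1\alpha^T+Z_{12}Z_{12}^T$ is positive semidefinite, which under $H_0$ forces $\alpha$ into the span of $1$ and $Z_2$.

## 4. Comparison with the Network Alone

Suppose in this section that $d(\xi)=d$ is constant. Without variables, $\nu^\infty=\pi$ and $\rho=1/d$, so $\theta^2\rho$ is the Kesten–Stigum ratio.

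**Proposition 1.** *Under Assumptions I and II with $d(\xi)=d$, if $E\{W(\xi_1,\xi_2)\mid y_1,y_2\}$ is not almost surely constant, then $\rho>1/d$.*

The next theorem shows that the gain can be unavailable to every test based on the network alone. It places no condition on $\varepsilon$.

**Theorem 3.** *In each of the following cases, under Assumptions I and III, the laws of $A$ under $H_0$ and $H_1$ are mutually contiguous, while the factor is detectable and recoverable from $(A,Y)$.*

*(1) Let $W=d+au_iu_j$ with uniform signs $u_i$, where $d\ge4$ and $0<a<d^{1/2}$. Let there be one variable $y_i=\Lambda u_i+e_i$, with $\Lambda\ne0$ and Gaussian error. Take $\theta^2$ in the interval $(\rho^{-1},d)$, which is nonempty.*

*(2) Let $\theta=5$ and let $d>25$ be arbitrary. Take $\alpha_i=d/2$, a suitable finitely supported centred law for $z_{i,2}$, and Gaussian errors with $\gamma$ a sufficiently large constant.*

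In the first network model, $\rho_*=d/(d^2-a^2)$, so high-dimensional variables lower the threshold for $\theta^2$ from $d$ to $d-a^2/d$. In the second, the Kesten–Stigum ratio $25/d$ is arbitrarily small, at the price of a number of shared factors that grows with $d$.

## 5. Discussion

Node variables can be necessary for deciding whether a network has a factor of its own, even when they are independent of that factor. Under Assumptions I–III, and when $\varepsilon\le\varepsilon_0$, the condition $\theta^2\rho=1$ is the exact boundary for both detection and recovery.

We do not expect Theorem 2 to hold without any restriction on $\varepsilon$. A strong symmetric shared factor can be recoverable from the whole network while leaving no trace in local neighbourhoods, and $\nu^\infty$ misses this information. Detection at $\theta^2\rho=1$, unknown parameters and several network-only factors are not treated here. The estimator in Theorem 1(2) uses exhaustive search, and we have not shown that recovery at the threshold is possible in polynomial time.

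## Supplementary Material

### S1. Preliminaries

Call $X_i=(1,\xi_i,\sigma_i)$ the *type* of node $i$, and write $W_{ij}=W(\xi_i,\xi_j)$. The link rates are bilinear in the types.

For $0\le t\le1$, the *$t$-model* is a multigraph with observed edge marks. Each pair has independent Poisson numbers of *active* and *inactive* edges, with means $t(W_{ij}+\theta\sigma_i\sigma_j)/n$ and $(1-t)W_{ij}/n$. The *$t$-tree* is the corresponding Poisson branching process. We use three facts.

**(F1)** In the $t$-model on $n-O(1)$ nodes, the fixed-radius neighbourhoods of finitely many nodes, given their types, converge in total variation to independent $t$-trees. Their sizes have bounded moments. The same holds for (1), with $t=1$ under $H_1$ and $t=0$ under $H_0$. This is the usual exploration coupling; see Bollobás et al. (2007).

**(F2)** The average over nodes of a bounded function of the fixed-radius neighbourhood has variance $O(1/n)$. To see this, generate the graph by thinning one of constant rate $B/n$. Resampling a node, or a pair that carries an edge of the larger graph, changes only terms near it in that graph. The Efron–Stein inequality gives the bound.

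**(F3)** Given the type of the root, the shape of the $t$-tree and its values $(\xi_v,y_v)$ have the law described in Section 2.2, whatever $t$ and the sign of the root. This follows by induction on the depth, since $E\sigma=0$.

We also use Mecke's formula. The expected sum over copies of a fixed subtree is obtained by drawing independent types on it, multiplying by its link rates, and attaching independent trees to its nodes.

### S2. Proof of Theorem 1

*Detection.* On a cycle,

$$E_\sigma\prod_{i=1}^\ell(W_{i,i+1}+\theta\sigma_i\sigma_{i+1})=\prod_{i=1}^\ell W_{i,i+1}+\theta^\ell.$$

There are $\{1+o(1)\}n^\ell/(2\ell)$ possible cycles. Given the types, the edges of a cycle are independent of all other edges. In the limit (F1), the conditional mean of $\prod W_{i,i+1}$ given the observed side trees is $\Gamma$. With (F3), this gives

$$E_0T\to\frac{\theta^\ell}{2\ell},\qquad E_1T\to\frac{\theta^\ell}{2\ell}+\tau_\ell.$$

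Each weight is at most one, because $W\ge\theta$. Disjoint cycles factorize asymptotically by (F1), and the expected number of distinct intersecting pairs is $O(1/n)$. The limiting variance is therefore the expected sum of the squared weights. This equals $\tau_\ell$ under $H_0$ and is at most $2\tau_\ell$ under $H_1$.

By Chebyshev's inequality, the limiting sum of the errors is at most $12/\tau_\ell$. By (4), $\tau_\ell\ge(\theta^2\rho_R)^\ell/(2\ell B^2)$. Letting $\ell$ grow slowly gives a consistent test.

*Recovery, step 1: propagation from known signs.* Send each edge to a graph $A''$ with probability $\eta$, and otherwise to $A'$. For fixed $R$, the constant $\rho_R$ of $A'$ is continuous in $\eta$. Choose $R$ and $\eta>0$ so that $\lambda=\theta^2\rho_R>1$, where within this step all parameters are those of $A'$.

Make each node a seed with probability $h$, independently. For a node $v$ at depth $\ell$ in the limiting tree, let $\Pi(v)$ be the integral (3) along the path from the root to $v$, using the posteriors $\nu^R$ computed with the path edges deleted. Put

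$$L=\frac1{h\lambda^\ell}\sum_{v\text{ seed at depth }\ell}\frac{\theta^\ell\sigma_v}{\Pi(v)}.$$

Mecke's formula, (F3) and (4) give $E(\sigma_{\rm root}L)=\theta^{2\ell}b_{\ell+1}/\lambda^\ell\ge c$. The diagonal terms of $EL^2$ contribute at most $C/(h\lambda^\ell)$.

Consider two paths that separate at depth $j<\ell$ and end at $v$ and $v'$. The average over signs of $\sigma_v\sigma_{v'}$ times all their link rates is $\theta^{2(\ell-j)}$ times the product of $W$ over the common stem. Cutting the paths at the branching node changes each $\Pi$ by a bounded factor and leaves independent pieces. By (4), these pairs contribute at most

$$C\lambda^{-2\ell}\,\theta^{2\ell}\,\theta^{2(\ell-j)}\rho_R^{\,j}\rho_R^{2(\ell-j)}=C\lambda^{-j}.$$

Hence $EL^2\le C$ once $h\lambda^\ell\ge1$, with constants independent of $h$ and $\ell$. Clipping $L$ at a large constant and rescaling gives a local statistic $s_i^*\in[-1,1]$ with $E(\sigma_is_i^*)\to r'\ge r$, where $r>0$ does not depend on $h$. By (F2) and the symmetry $\sigma\mapsto-\sigma$,

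$$n^{-1}\sum_is_i^*X_i\to(0,0,r')\quad\text{in probability}.\tag{5}$$

*Recovery, step 2: guessing the seeds.* Compute the statistic for every assignment of signs to the seeds. With probability tending to one there are at most $2^{2hn}$ candidate vectors, and $s^*$ is among them. Define

$$\hat K(s,s')=\frac{s^TA''s'}{\eta n},\qquad K(s,s')=\frac1{n^2}\sum_{i,j}(W_{ij}+\theta\sigma_i\sigma_j)s_is'_j,\qquad \kappa=\frac{\theta r^2}{20}.$$

Given the types and $A'$, the entries of $A''$ are independent, and their means differ from $\eta P_{ij}$ by $O_p(1)$ in total. For small $h$, Bernstein's inequality and a union bound give $|\hat K-K|\le\kappa$ for all pairs of candidates, with probability tending to one.

Choose a maximal $3\kappa$-separated set of candidates for the distance $\max_{s''}|\hat K(s,s'')-\hat K(s',s'')|$. The form $K$ is a fixed bilinear function of the bounded finite-dimensional vectors $n^{-1}\sum_i s_iX_i$, so this set has bounded size. One member $s$ satisfies $|K(s,s^*)-K(s^*,s^*)|\le5\kappa$. By (5), it has $n^{-1}s^T\sigma\ge r/2$. Output a uniformly chosen member. ∎

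### S3. The Limiting Tree

We first set up notation used in Lemmas 1 and 3. Let $\mathcal A$ consist of the positive multiples of the function $1$ and of the functions $W\nu$, with $\nu$ a probability measure. Call $a\in\mathcal A$ *normalized* if the multiple is one.

For an independent copy $\nu'$ of $\nu^\infty$, put $a'=W(a\nu')\in\mathcal A$. The symmetry of $W$ gives $\nu'(aW\nu)=\nu(a')$. Applying $a\mapsto a'$ independently $N$ times to the function $1$ gives $a_N\ge\Pi_N/B$. Thus

$$E\sup_\xi a_N(\xi)^{-1}\le B^2\rho^N.\tag{6}$$

Let $\mathcal M$ be the law of a random probability measure. Take $y$, $k\sim{\rm Poisson}(1)$ and $\nu_j\sim\mathcal M$ independently, and put

$$F_0=e^{1-d(\cdot)}\prod_{j\le k}W\nu_j,\qquad \Upsilon_{\mathcal M}(g)=E\,\frac{\pi_y(F_0)^2}{\pi_y(gF_0)}.$$

If $\mathcal M$ is the law of $\nu^\infty$, then $\pi_y(F_0)$ is the density of the true law of $y$ and the children's posteriors. In that case (2) gives $\Upsilon_{\mathcal M}(g)=E\{1/\nu'(g)\}$. Since $EC^k<\infty$ for every $C$, a coupling shows that

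$$|\Upsilon_{\mathcal M}(g)-E\{1/\nu'(g)\}|\le C\,w(\mathcal M)\qquad(B^{-2}\le g\le B^2).\tag{7}$$

Here $w(\mathcal M)$ is the $L^1$-Wasserstein distance between the laws of the mean of $\nu\sim\mathcal M$ and the mean of $\nu^\infty$.

In the $t$-tree, condition on the shape, marks and variables, and on all types at depth at least $R$. Let $\hat\nu$ and $m$ be the limits, as $R\to\infty$, of the posterior law of $\xi$ and the posterior mean of $\sigma$ at the root. They exist by reverse martingale convergence and the one-step recursion.

**Lemma 1.** *There is $\varepsilon_0(B)>0$ such that $\varepsilon\le\varepsilon_0$ and $\theta^2\rho\le1$ imply $m=0$ and $\hat\nu=\nu^\infty$ almost surely, for every $t$.*

The second conclusion is boundary irrelevance in the sense of Abbe et al. (2021). We perturb a subadditivity property of symmetric channels, in the spirit of Evans et al. (2000) and Borgs et al. (2006).

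*Proof.* Constants in this proof depend only on $B$. Let $s=\theta\beta m$, with $\beta\sim{\rm Bernoulli}(t)$ independent, and put $q=Es^2$. The law $\mathcal L$ of $(\nu^\infty,\hat\nu,s)$ is invariant under $s\mapsto-s$. Given the root type, the triples of the children form a Poisson process with intensity $\{W\hat\nu(\xi)+\sigma s\}\mathcal L$.

Let $E_*$ refer to independent $y$, $k\sim{\rm Poisson}(1)$ and $k$ triples from $\mathcal L$. Set

$$F(\xi,\sigma)=e^{1-d(\xi)}\prod_{j\le k}\{W\hat\nu_j(\xi)+\sigma s_j\},\qquad F_\pm=\tfrac12\{F(\cdot,1)\pm F(\cdot,-1)\}.$$

The true law has density $\pi_y(F_+)$. Moreover $\hat\nu\propto F_+\pi_y$, $m=\pi_y(F_-)/\pi_y(F_+)$ and $C^{-k-1}\le F_+\le C^{k+1}$.

*Step 1: the posterior of $\xi$.* Let $\Delta$ be the expected distance between the means of $\hat\nu$ and $\nu^\infty$, and let $\delta_j$ be this distance for child $j$. The densities of $\hat\nu$ and $\nu^\infty$ with respect to $\pi_y$ differ uniformly by at most

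$$C^{k+1}\Big(\sum_j\delta_j+\sum_{j<l}|s_js_l|\Big).$$

Both densities integrate to one, so the means differ by at most this quantity times $\iint\|\xi-\xi'\|\,d\pi_y\,d\pi_y$. Hence $\Delta\le C\varepsilon(\Delta+q)$. For small $\varepsilon$,

$$\Delta\le C\varepsilon q.\tag{8}$$

*Step 2: the linear term.* For normalized $a\in\mathcal A$, consider

$$\Phi(a)=E\frac{m^2}{\hat\nu(a)}=E_*\frac{\pi_y(F_-)^2}{\pi_y(aF_+)}.$$

For a probability measure $\omega$, let $G(s_1,\ldots,s_k;\omega)$ be the average of $\omega(F_-)^2/\omega(aF_+)$ over all sign changes of the $s_j$. Let $G_j(\omega)$ be its value when all coordinates except $s_j$ are zero, and put $D(\omega)=G-\sum_jG_j$. Mecke's formula, (7) and (8) give

$$E_*\sum_jG_j(\pi_y)=E\{s^2\,\Upsilon_{{\rm law}(\hat\nu)}(aW\hat\nu)\}\le t\theta^2E\Phi(a')+C\varepsilon q^2.\tag{9}$$

*Step 3: the interaction term when $\xi$ is known.* Let $\omega$ be the point mass $\delta_\xi$, and put $u_j=s_j/W\hat\nu_j(\xi)$. Then $G=F_0(\xi)\chi(u_1,\ldots,u_k)/a(\xi)$, where $F_0$ is formed from the $\hat\nu_j$. Here $\chi$ is the mean squared posterior mean of a uniform sign seen through independent binary symmetric channels with correlations $u_j$. We have $\chi(u)=u^2$ and

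$$\chi(u_1,u_2)=\frac{u_1^2+u_2^2-2u_1^2u_2^2}{1-u_1^2u_2^2}\le u_1^2+u_2^2-u_1^2u_2^2.$$

Several such channels are equivalent to one with a random observed correlation, so induction gives $\chi\le\sum u_j^2$. Thus $D(\delta_\xi)\le0$ always, and $D(\delta_\xi)\le-cs_1^2s_2^2$ when $k=2$.

*Step 4: the interaction term when $\xi$ is unknown.* The function $H=G(\cdot\,;\pi_y)-G(\cdot\,;\delta_\xi)$ is even in every coordinate and vanishes at zero. Telescoping twice writes $D(\pi_y)-D(\delta_\xi)$ as a sum of mixed second differences of $H$, one for each pair $j<l$. By evenness,

$$|D(\pi_y)-D(\delta_\xi)|\le\frac14\sum_{j<l}s_j^2s_l^2\sup_{[-\theta,\theta]^k}|\partial_j^2\partial_l^2H|.$$

The relevant derivative of $\omega(F_-)^2/\omega(aF_+)$ is a fixed rational function of the $\omega$-integrals of $F_-$, $aF_+$ and their derivatives. These integrands are bounded by $C^{k+1}$ and are $C^{k+1}$-Lipschitz in $\xi$, while $\omega(aF_+)\ge C^{-k-1}$. The supremum is therefore at most $C^{k+1}\int\|\xi'-\xi\|\pi_y(d\xi')$. Averaging over $\xi\sim\pi_y$ and using Step 3,

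$$E_*D(\pi_y)\le-(c-C\varepsilon)q^2.\tag{10}$$

*Step 5: iteration.* Since $t\theta^2E\Phi(a')\le Cq$, inequalities (9) and (10) give, for small $\varepsilon$,

$$\Phi(a)\le(1-cq)\,\theta^2E\Phi(a'),$$

where we may take $cq<1$. By homogeneity this holds for all $a\in\mathcal A$. Iterating from $a=1$ and applying (6),

$$Em^2\le B^2\{(1-cq)\theta^2\rho\}^NEm^2\qquad\text{for every }N.$$

This is impossible if $q>0$. Hence $q=0$, so $F_-=0$ and $m=0$. By (8), $\Delta=0$, and the recursion gives $\hat\nu=\nu^\infty$. ∎

### S4. Posterior Correlations in the Finite Network

Consider the $t$-model on $N=n-O(1)$ nodes, under the conditions of Lemma 1. Let $X_j^R=(1,\text{mean of }\nu_j^R,0)$, using $\pi_{y_j}$ if the neighbourhood of $j$ is not a tree. Put $\zeta=\|n^{-1}\sum_jX_j-EX_1\|+1/n$, so that $E\zeta^2=O(1/n)$.

**Lemma 2.** *Fix $\eta,C_0>0$. For every sufficiently large fixed $R$, and all vectors with $\|v_j\|\le C_0$ that are jointly conditionally independent of the types given the data,*

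$${\rm pr}\Big\{\Big|N^{-1}\sum_jv_j^T(X_j-X_j^R)\Big|>\eta\Big\}=O(1/n).$$

*Proof.* Let $I_j$ be the set of nodes at distance less than $R$ from $j$. Let $c_j$ be the conditional mean of $X_j$ given the data and the types outside $I_j$. The likelihood is proportional to a product over edges times

$$\exp\Big\{-n^{-1}\sum_{u<v}(W_{uv}+t\theta\sigma_u\sigma_v)\Big\}.\tag{11}$$

The part of the exponent that involves $I_j$ equals $-\sum_{u\in I_j}d(\xi_u)+O(|I_j|\zeta+|I_j|^2/n)$. On a tree neighbourhood, $c_j$ therefore agrees, up to an error of that order, with the tree posterior mean given the types at depth $R$.

By Lemma 1, this tree posterior mean is close to $X_j^R$ in expectation when $R$ is large. Apply (F1) and (F2) to their distance, and to the indicator that the neighbourhood is very large or is not a tree. We obtain $N^{-1}\sum_j\|c_j-X_j^R\|\le\eta/(2C_0)$ with probability $1-O(1/n)$.

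Next, $X_j-c_j$ has mean zero given the data and the types outside $I_j$. If $l$ is at distance more than $2R$ from $j$, then $X_l-c_l$ depends on the types in $I_j$ only through (11), with oscillation at most $C|I_j||I_l|/n$. The expected number of closer pairs is $O(n)$. Thus $N^{-1}\sum_jv_j^T(X_j-c_j)$ has second moment $O(1/n)$, and Chebyshev's inequality completes the proof. ∎

Write $\langle\cdot\rangle$ for posterior expectation, and use a prime on types for a second, independent posterior draw. By symmetry $\langle\sigma_j\rangle=0$. Put

$$\check X_j=X_j-\langle X_j\rangle,\qquad S=N^{-1}\sum_j\sigma_j\sigma_j',\qquad Q=N^{-1}\sum_j\check X_j^T\check X_j'.$$

Call a bounded variable *negligible* if, for every $\eta>0$, it exceeds $\eta$ in absolute value with probability $O(1/n)$. By Markov's inequality, such a tail bound passes to conditional expectations, with $2\eta$ in place of $\eta$.

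Apply Lemma 2 with $v_j=\check X_j'$, and subtract the conditional expectation given the data and $X'$. This shows that $Q$ is negligible. Apply it with $v_j=\langle X_j\rangle-X_j^R$ and condition on the data. This shows that, for large $R$,

$${\rm pr}\Big\{N^{-1}\sum_j\|\langle X_j\rangle-X_j^R\|^2>\eta^2\Big\}=O(1/n).\tag{12}$$

Let $\hat{\mathcal M}$ be the empirical law of the posteriors $\nu_j$ of the $\xi_j$. Then $w(\hat{\mathcal M})$ is negligible, by (12) and by (F1) and (F2) applied to a finite net of Lipschitz functions.

**Lemma 3.** *If $\varepsilon\le\varepsilon_0$ and $\theta^2\rho<1$, then $q_n=E\langle\sigma_1\sigma_2\rangle^2=O(1/n)$ in the $t$-model on $n$ nodes.*

*Proof.* We use the cavity method (Talagrand, 2011). Call a quantity *small* if, for every $\eta>0$, its absolute value is at most $\eta q_n+C_\eta/n$. Deleting nodes loses information, so $ES^2\le q_n+1/N$. Hence $E(S^2|V|)$ is small for every negligible $V$.

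In the system of $N$ nodes, define $\Phi_N(a)=E\{\langle\sigma_1\sigma_2\rangle^2/\langle a(\xi_2)\rangle\}$. We claim that, for $N<n$ and uniformly over normalized $a\in\mathcal A$,

$$\Phi_{N+1}(a)\le\theta^2E\Phi_N(a')+\text{small}.\tag{13}$$

Iterating a fixed number $\ell$ of times and using (6) gives $q_n\le B^2(\theta^2\rho)^\ell q_n+\text{small}$. For large $\ell$ this proves the lemma.

To prove (13), add a node of type $(1,\xi,\sigma)$. Under a reference law $E_*$, give it independent variables $y$ and $k\sim{\rm Poisson}(1)$ edges, with uniform endpoints $j_1,\ldots,j_k$ and ${\rm Bernoulli}(t)$ marks $\beta_l$. Given all types, the likelihood ratio of its edges is

$$F=e^{1-d(\xi)}\prod_{l\le k}\{W(\xi,\xi_{j_l})+\theta\beta_l\sigma\sigma_{j_l}\}+O(C^{k+1}\zeta).\tag{14}$$

Let $i$ be a further uniform index, and define $F_\pm$ as before. By Bayes' rule,

$$\Phi_{N+1}(a)=EE_*(U^2/V),\qquad U=\langle\sigma_i\pi_y(F_-)\rangle,\qquad V=\langle\pi_y(aF_+)\rangle\ge C^{-k-1}.$$

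Expand the product in (14) using $X_j=\langle X_j\rangle+\check X_j$. Form $F_0$ from $\nu_{j_1},\ldots,\nu_{j_k}$, and let $F_0^{(l)}$ omit the factor $l$. The terms of order at most one are

$$U_0=\sum_l\theta\beta_l\langle\sigma_i\sigma_{j_l}\rangle\pi_y(F_0^{(l)}),\qquad V_0=\pi_y(aF_0).$$

*Replacing $U$.* Each remaining term of the expansion of $U$ is bounded by $C^{k+1}$ times the norm of a tensor

$$\Big\langle\sigma_i\sigma_{j_l}\bigotimes_{l'\in I}\check X_{j_{l'}}\Big\rangle,\qquad I\ne\varnothing,\quad l\notin I.$$

The mean square of this norm over the indices is $\langle S^2Q^{|I|}\rangle\le C^k\langle S^2|Q|\rangle$. The error in (14) contributes $O(1/n)$ in mean square. So $EE_*\{C^k(U-U_0)^2\}$ is small. Also $EE_*(C^kU_0^2)\le C(q_n+1/n)$. Replacing $U$ by $U_0$ therefore makes a small error.

*Replacing $V$.* Each remaining term of the expansion of $V$ contains at least two centred factors. For any $l$, one of them has an index other than $j_l$. For a bounded tensor $H$,

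$$N^{-1}\sum_j\|\langle H\otimes\check X_j\rangle\|^2\le\|H\|_\infty^2\langle|Q|\rangle.$$

Averaging over that other index first gives

$$EE_*(C^kU_0^2|V-V_0|)\le CE\big[\langle S^2\rangle\{\langle|Q|\rangle^{1/2}+\langle\zeta\rangle\}\big],$$

which is small.

*Diagonal terms of $U_0^2/V_0$.* Put $\Sigma_{ij}=\langle\sigma_i\sigma_j\rangle$, so that $\|\Sigma\|_F^2=N^2\langle S^2\rangle$. By Mecke's formula, these terms give

$$t\theta^2N^{-2}\sum_{i,j}\Sigma_{ij}^2\,\Upsilon_{\hat{\mathcal M}}(aW\nu_j).$$

By (7) and the negligibility of $w(\hat{\mathcal M})$, the expectation is $t\theta^2E\Phi_N(a')$ plus a small quantity.

*Off-diagonal terms.* These give

$$N^{-3}\sum_{i,j,l}\Sigma_{ij}\Sigma_{il}\,g(\langle X_j\rangle,\langle X_l\rangle),$$

where $g$ is random but has deterministic bounds on its size and Lipschitz constant. Replace each $\langle X_j\rangle$ by $X_j^R$ rounded to a fixed $\eta$-net. Since $\|\Sigma^2\|_F\le\|\Sigma\|_F^2$, the error is at most $C\eta\langle S^2\rangle$ outside the event in (12).

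The rounding divides the nodes into a bounded number of cells. The remaining expression is at most

$$C_\eta\sum_{\rm cells}\Big\langle\Big(N^{-1}\sum_{j\in{\rm cell}}\sigma_j\Big)^2\Big\rangle.$$

Cell membership is a local function of the data. By symmetry and (F2), this bound has expectation $O(1/n)$. This proves (13). ∎

### S5. Proof of Theorem 2

*Reduction to Poisson edges.* On simple graphs with at most $Bn$ edges, the Bernoulli and Poisson likelihoods have a ratio bounded above and below, uniformly in the types and under either hypothesis. The Bernoulli graph lies in this set with probability tending to one. It therefore suffices to prove both assertions for Poisson edges. Part (2) is then Lemma 2 with $t=1$ and $v_j=(0,0,\hat\sigma_j)$.

*A margin of extra information.* Suppose that $\theta^2\rho<1$. Append $\xi_i$ to $y_i$ independently with probability $h$, and let $\rho^{(h)}$ be the resulting constant. This does not increase $\varepsilon$.

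In the $0$-tree, the new data are less informative than the same data together with all types at depth $R$. As $h\to0$, the probability that any node above depth $R$ is revealed tends to zero. Lemma 1 and the monotonicity and continuity noted after (4) give $\limsup_{h\to0}\rho^{(h)}\le\rho$. Fix $h>0$ with $\theta^2\rho^{(h)}<1$. Lemma 3 applies to this augmented model.

*One stage.* Let $\mathbb P_t$ be the law of $Y$ and the unmarked $t$-model. Fix $\delta\le h/(3B^3)$ with $1/\delta$ an integer. We show that

$${\rm KL}(\mathbb P_{t+\delta}\,\|\,\mathbb P_t)=O(1)\qquad(t=0,\delta,\ldots,1-\delta).\tag{15}$$

The argument trades edges for revealed pairs, adapting the channel comparison of Polyanskiy & Wu (2020).

A *layer of length $u$* is a Poisson multigraph with rates $u(W_{ij}+\theta\sigma_i\sigma_j)/n$ if it is active, and $uW_{ij}/n$ if it is inactive. Consider two hypotheses, labelled 1 and 0, for the following observations:

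- under both, $Y$, an active layer of length $t$, and an inactive layer of length $1-t-\delta$;
- a layer of length $u$, which is active under hypothesis 1 and inactive under hypothesis 0;
- under both, the values $(\xi_i,\xi_j)$ for pairs chosen by independent Poisson clocks of rate $B^3/n$, run for time $v$.

Let $D(u,v)$ be the Kullback–Leibler divergence of the first law from the second, and let $\langle\cdot\rangle_1,\langle\cdot\rangle_0$ denote the two posteriors. Then $D(0,v)=0$, and $D(\delta,0)$ bounds the left side of (15) by data processing.

Let ${\rm KL}_{ij}$ be the divergence between the two posteriors of $(\xi_i,\xi_j)$, and put $\phi(x,x')=x\log(x/x')-x+x'$. The chain rule gives

$$\partial_uD=\frac1n\sum_{i<j}E_1\phi\big(\langle W_{ij}+\theta\sigma_i\sigma_j\rangle_1,\langle W_{ij}\rangle_0\big),\qquad \partial_vD=\frac{B^3}n\sum_{i<j}E_1{\rm KL}_{ij}.$$

For fixed $n$ these derivatives are continuous, since the log ratio of the posteriors is bounded by a constant times the sum of $n$ and the number of edges.

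We have $\phi(x,x')\le(x-x')^2/x'$. Pinsker's inequality gives $(\langle W_{ij}\rangle_1-\langle W_{ij}\rangle_0)^2\le B^2{\rm KL}_{ij}/2$. The term $\partial_vD$ therefore absorbs the whole discrepancy between the two posteriors of $\xi$, leaving

$$\frac d{du}D(u,\delta-u)\le\frac{2B\theta^2}n\sum_{i<j}E_1\langle\sigma_i\sigma_j\rangle_1^2.\tag{16}$$

Under hypothesis 1, the layers can be generated from the marked $(t+\delta)$-model by randomly splitting and deleting active edges. The set of revealed nodes is independent of the rest and uniform given its size. That size is at most twice a Poisson variable of mean $hn/6$. Except with exponentially small probability, the set can thus be coupled inside the revealed set of the augmented model. By Lemma 3, the right side of (16) is $O(1)$, uniformly in $u$. Integration gives (15).

*Conclusion.* For any event $E$ and laws $P,P'$, we have $P(E)\log\{1/P'(E)\}\le{\rm KL}(P\|P')+\log2$. So (15) makes $\mathbb P_{t+\delta}$ contiguous to $\mathbb P_t$. Contiguity is transitive and there are finitely many stages. Hence $\mathbb P_1$ is contiguous to $\mathbb P_0$. ∎

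### S6. Proofs of the Remaining Results

*Proof of Corollary 1.* Generalized least squares gives $z_{i,23}$ plus Gaussian noise with covariance at most $\gamma^{-1}I$. Hence $\varepsilon\le C\gamma^{-1/2}$, and part (1) follows from Theorems 1 and 2.

If $z_{i,23}$ is observed exactly, then $\varepsilon=0$ and $b_N=E\prod_iW(\xi_{i-1},\xi_i)^{-1}$, whose growth rate is $\rho_*$. The variables can be simulated from these observations, so Theorem 2 gives the negative half of part (2). For the positive half, add noise to obtain $z_{i,23}+\mathcal N(0,\gamma_1^{-1}I)$ with $\gamma_1$ fixed. As $\gamma_1\to\infty$, the associated constant $\rho_0$ tends to $\rho_*$, and Theorem 1 applies. ∎

*Proof of Proposition 1.* It suffices to treat $\rho_0$, for which $\nu_i=\pi_{y_i}$. Let $\mathbb I$ be the law of independent $y_1,\ldots,y_N$. Let $\mathbb H$ be their law when $(\xi_i)$ is the stationary Markov chain with transition density $W/d$. Then $d\mathbb H/d\mathbb I=\Pi_N/d^{N-1}$, so

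$$d^{N-1}b_N=1+\chi^2(\mathbb I\,\|\,\mathbb H).$$

Thus $\rho_0\ge1/d$. If equality held, (4) would bound this divergence uniformly in $N$, and $\mathbb I$ would be contiguous to $\mathbb H$. Put $\hat W(y_1,y_2)=\iint W\,d\pi_{y_1}d\pi_{y_2}$. The chain is ergodic because $W\ge B^{-1}$. The average of $\hat W(y_{i-1},y_i)$ converges to $d$ under $\mathbb I$ and to $E(\hat W^2)/d>d$ under $\mathbb H$, a contradiction. ∎

*Proof of Theorem 3.* We use the following result of Banks et al. (2016). Consider a block model with finitely many independently drawn types, positive rates $M/n$, and expected degree $d$ for every type. Suppose that there is $c<1$ such that

$$E[\{M(\tau_1,\tau_2)-d\}\{M(\tau_1',\tau_2')-d\}]\le2dc\,I(\tau;\tau')\tag{17}$$

for every coupling $(\tau,\tau')$ of the type law with itself. Here $I$ is mutual information, and the subscripts denote independent copies of the coupling. Then the model is mutually contiguous with the Erdős–Rényi graph of rate $d/n$. It suffices to check (17) under $H_1$, since the same estimates apply with $\theta=0$.

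(1) Put $\tau=(u,\sigma)^T$. The left side of (17) is at most $\max(a,\theta)^2\|E\tau\tau'^T\|_F^2$. Bessel's and Pinsker's inequalities and the independence of $u$ and $\sigma$ give

$$\|E\tau\tau'^T\|_F^2\le E\|E(\tau\mid\tau')\|^2\le2I(\tau;\tau').$$

This proves (17). Assumption II holds because $a+\theta<2d^{1/2}\le d$. Proposition 1 and Theorem 1 give the remaining claims.

(2) Let $k=4^m$ and $H=-(\tfrac121_41_4^T-I_4)^{\otimes m}$. This symmetric orthogonal matrix has entries $\pm k^{-1/2}$ and row sums $-1$. Let $u_i$ be a uniform column of $(I_k\;H)$, so that $Eu_i=0$ and $Eu_iu_i^T=I_k/k$. Set

$$z_{i,2}=(d-6)^{1/2}k^{1/4}u_i,\qquad f_{ij}=k^{1/2}u_i^Tu_j,\qquad W_{ij}=d+(d-6)f_{ij}.$$

Then $W\ge6$, with equality with probability at least $1/4$. Hence $\rho_*\ge E(1/W)\ge1/24$ and $\theta^2\rho_*>1$. As in the proof of Corollary 1, Theorem 1 applies when $\gamma$ is large.

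The left side of (17) consists of $25(E\sigma\sigma')^2\le50I$ and three further terms. Each is a constant depending only on $d$ times $\langle g,Lg\rangle$, where the brackets now denote the $L^2$ inner product. Here $g$ is the density of the coupling with respect to the product law, and $L$ is the tensor product of the kernel $f$ with either $f$ or $\sigma_i\sigma_j$.

The operator $L$ annihilates constants and has norm at most $k^{-1/2}$. Every row of either kernel has $L^2$ norm one, so the Cauchy–Schwarz inequality gives $\sup_x\int|L(x,\cdot)|(g+1)\le2$.

For $b>e$, write $g-1=g_1+g_2$ with $g_2=(g-1)1\{g>b\}$. From $I=\int(g\log g-g+1)$ we obtain $\|g_1\|_2^2\le2bI$ and $\|g_2\|_1\le I/(\log b-1)$. Therefore

$$|\langle g,Lg\rangle|\le k^{-1/2}\|g_1\|_2^2+4\|g_2\|_1\le\Big(\frac{2b}{k^{1/2}}+\frac4{\log b-1}\Big)I.$$

With $b=k^{1/4}$, the coefficient tends to zero as $k\to\infty$. Since $50<2d$, inequality (17) holds for large $k$. ∎
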